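# The Largest *M*-Invariant Dual Subspaces Generated by *q* Boolean Functions: A Min-Cut Bound and Its Square-Root Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Boolean network (BN) with $n$ nodes and transition matrix $M$. Any $q$ Boolean functions of the state generate a smallest $M$-invariant dual subspace. The cells of its partition are the classes of initial states that these functions, used as outputs, cannot tell apart. We ask for the largest number $D_q$ of cells when $q\le n$ is prescribed and the functions are arbitrary. We define a minimum cut $\kappa_q$ of the state-transition graph (STG), compute it by a recursion, and prove that every BN satisfies
$$\frac{\kappa_q}{48\sqrt{\lceil n/q\rceil}}\le D_q\le\kappa_q .$$
Outputs meeting the lower bound are constructed in expected time polynomial in $2^n$. The square root is sharp: for all $q\le n$, some BN has $\kappa_q/D_q$ of order $\sqrt{n/q}$. By comparison, uniformly random outputs can lose a factor of order $n/q$. Computing $D_1$ exactly is NP-hard even when the STG is given explicitly.

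## 1 Introduction

Boolean networks (BNs) go back to Kauffman (1969), who used them to model gene regulation. In the semi-tensor product framework, a BN is represented by its transition matrix $M$ (Cheng et al., 2011). A set of Boolean functions of the state generates a smallest $M$-invariant dual subspace. Its dynamics is the minimal realization of the BN with these functions as outputs (Cheng et al., 2023).

Bi et al. (2023) identified the $M$-invariant dual subspaces with the equitable partitions of the state-transition graph (STG). They described the partition generated by given outputs, and they constructed outputs that make it trivial, so that the BN is observable. Observability can be expensive. Their five-node model of the $\lambda$ bacteriophage needs nine output values, hence four Boolean outputs.

This suggests a question. *If only $q$ output functions are available, how large can the $M$-invariant dual subspace they generate be?* Equivalently, what is the largest number $D_q$ of initial states that $q$ outputs can make pairwise distinguishable? For a linear system, the largest rank of the observability matrix with $q$ outputs is the sum of the degrees of the $q$ largest invariant factors. For BNs, work on output selection has concentrated on the number of outputs needed for full observability (Weiss & Margaliot, 2019; Liu et al., 2022; Sun et al., 2024). We know of no earlier study of $D_q$.

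As in Bi et al. (2023), outputs are arbitrary Boolean functions of the state, and algorithms take the STG as input. We obtain three results for $1\le q\le n$.

First, we define an explicitly computable minimum cut $\kappa_q$ of the STG. It determines $D_q$ within a factor $O(\sqrt{n/q})$ for every BN (Theorem 1). In terms of information, $\log_2D_q$ is determined within $\frac12\log_2\lceil n/q\rceil+6$ bits. The proof constructs the outputs by vector balancing.

Second, we show that the worst-case ratio $\kappa_q/D_q$ has exactly the order $\sqrt{n/q}$, uniformly in $n$ and $q$ (Theorem 2). The extremal networks have a single attractor, which is a fixed point.

Third, we examine two alternatives to the construction. Uniformly random outputs lose a factor $O(n/q)$, and on a shift register they do lose that much (Theorem 3). Exact optimization is NP-hard already for one output (Theorem 4).

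Section 2 fixes notation and collects three lemmas. Section 3 proves the min-cut bound and its sharpness. Section 4 treats random and optimal outputs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 State-transition graphs

A BN is a system
$$x(t+1)=F(x(t)),\qquad x(t)\in\mathcal X=\{0,1\}^n. \tag{1}$$
Its STG has vertex set $\mathcal X$, edges $(x,F(x))$ and adjacency matrix $M$. Every trajectory reaches a cycle, where a loop counts as a cycle of length 1. The *period* of $x$ is the length of this cycle. The *depth* $d(x)$ is the number of steps needed to reach it.

The set of *children* of $S\subseteq\mathcal X$ is
$$\operatorname{ch}(S)=\{u: d(u)\ge1,\ F(u)\in S\}.$$
For $v\in\mathcal X$, $j,h\ge0$ and $l\ge1$, define the *fibre* and the *layer*
$$\Gamma_j(v)=\{x:F^j(x)=v,\ d(x)=d(v)+j\},$$
$$L_{l,h}=\{x: x\text{ has period }l\text{ and depth }h\}.$$
The layers partition $\mathcal X$, and there are disjoint unions
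$$L_{l,h}=\bigsqcup_{v\in L_{l,0}}\Gamma_h(v),\qquad \Gamma_{j+1}(v)=\bigsqcup_{u\in\operatorname{ch}(v)}\Gamma_j(u). \tag{2}$$

### 2.2 *M*-invariant dual subspaces and output sequences

Throughout, $1\le q\le n$, and we write
$$\Sigma=\{0,1\}^q,\qquad k=2^q,\qquad \nu=\lceil n/q\rceil .$$
An output $y=(y_1,\dots,y_q):\mathcal X\to\Sigma$ generates the dual subspace $\mathcal Z^*$ of all Boolean functions of $y_1,\dots,y_q$. A dual subspace is *$M$-invariant* if it is closed under $f\mapsto f\circ F$.

Let $\overline{\mathcal Z^*}$ be the smallest $M$-invariant dual subspace containing $\mathcal Z^*$. Its partition $\mathcal P(\overline{\mathcal Z^*})$ puts two states in one cell if all functions in $\overline{\mathcal Z^*}$ agree on them. The *output sequence* of $x$ is
$$\omega(x)=\big(y(x),y(F(x)),y(F^2(x)),\dots\big).$$

**Lemma 1** (Bi et al., 2023, Section 4.1; see also Moore, 1956). *Two states $x,x'$ lie in the same cell of $\mathcal P(\overline{\mathcal Z^*})$ iff $\omega(x)=\omega(x')$.*

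**Definition 1.** Let $D(y)$ be the number of cells of $\mathcal P(\overline{\mathcal Z^*})$, that is, the number of distinct output sequences. Put $D_q=\max_{y:\mathcal X\to\Sigma}D(y)$.

Thus $\overline{\mathcal Z^*}$ consists of $2^{D(y)}$ functions, and its quotient digraph has $D(y)$ vertices.

A word is *primitive* if it is not a power of a shorter word, or equivalently if its cyclic shifts are distinct. Over $K\ge2$ letters, at least half of the words of length $l$ are primitive. This is clear for $l\le2$. For $l\ge3$, there are fewer than $2K^{\lfloor l/2\rfloor}\le K^l/2$ proper powers.

For a state $u$ of depth 1, let $u^\circ$ be the in-neighbor of $F(u)$ that lies on the cycle. Call a state $x$ *clean* for $y$ if both of the following hold:

- the values of $y$ around the cycle reached by $x$ form a primitive word;
- if $d(x)\ge1$, then $y(u)\ne y(u^\circ)$ for $u=F^{d(x)-1}(x)$.

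**Lemma 2.** *If $x,x'$ are clean and $\omega(x)=\omega(x')$, then they lie in the same layer $L_{l,h}$. Moreover, $F^h(x)$ and $F^h(x')$ are equal or lie on different cycles.*

*Proof.* Let $x\in L_{l,h}$, and index $\omega(x)$ from 0. By primitivity, its least eventual period is $l$. If $h\ge1$, its entries in positions $h-1$ and $h-1+l$ are $y(u)$ and $y(u^\circ)$, which differ. Hence its least preperiod is $h$, and $\omega(x)$ determines $(l,h)$. Distinct states on the cycle read different cyclic shifts of a primitive word, which gives the last claim. ∎

### 2.3 Vector balancing

The next lemma is a known form of the floating-variable method (Beck & Fiala, 1981; Beck & Spencer, 1983). We include its short proof.

**Lemma 3.** *Let $S$ be finite and let $a_1,\dots,a_R:S\to[0,1]$ take rational values. One can find in polynomial time signs $\varepsilon_u\in\{-1,1\}$ such that*
$$\Big|\sum_{u\in S}\varepsilon_ua_r(u)\Big|\le2r,\qquad r=1,\dots,R .$$

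*Proof.* Maintain $z\in[-1,1]^S$, starting from $z=0$. Suppose that $f\ge1$ coordinates have $|z_u|<1$. There is a nonzero vector $w$, supported on these coordinates, that is orthogonal to every $a_r$ with $r<f$. Move $z$ along $w$ until one more coordinate reaches $\pm1$. Repeat until $z$ is a sign vector.

The inner product of $z$ and $a_r$ stays zero during all moves made with $f>r$. Afterwards at most $r$ coordinates change, each by at most 2. ∎

## 3 A min-cut bound for the size of *M*-invariant dual subspaces

In this section we define the cut bound, construct outputs that approach it, and show that the remaining loss is unavoidable.

### 3.1 Cuts and admissible sets

**Definition 2.** Give $\Gamma_j(v)$ the *capacity* $k^j$, and give $L_{l,h}$ the capacity $k^{l+h}$. A *cut* is a family of fibres and layers that covers $\mathcal X$. Let $\kappa_q$ be the least total capacity of a cut. A set $A\subseteq\mathcal X$ is *admissible* if, for all $v,j,l,h$,
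$$|A\cap\Gamma_j(v)|\le k^j,\qquad |A\cap L_{l,h}|\le k^{l+h}.$$

**Proposition 1.** *We have $D_q\le\kappa_q$. Moreover, $\kappa_q$ is the largest size of an admissible set, and*
$$\kappa_q=\sum_{l,h}\min\Big\{k^{l+h},\sum_{v\in L_{l,0}}\rho_h(v)\Big\}, \tag{3}$$
*where*
$$\rho_0(v)=1,\qquad \rho_{j+1}(v)=\min\Big\{k^{j+1},\sum_{u\in\operatorname{ch}(v)}\rho_j(u)\Big\}.$$
*A largest admissible set can be found in time polynomial in $2^n$.*

*Proof.* On $\Gamma_j(v)$, an output sequence is determined by its first $j$ entries. On $L_{l,h}$, it is determined by its first $l+h$ entries. Hence $D(y)$ is at most the capacity of any cut. By definition, so is the size of any admissible set.

By induction on $j$, we select a subset of $\Gamma_j(v)$ of size $\rho_j(v)$ and a cover of $\Gamma_j(v)$ of capacity $\rho_j(v)$. For $j=0$, select $v$ and cover it by $\Gamma_0(v)$.

For $\Gamma_{j+1}(v)$, take the unions of the selections and of the covers of its parts in (2). If more than $k^{j+1}$ states are selected, keep any $k^{j+1}$ of them and replace the cover by $\Gamma_{j+1}(v)$ itself. Treat each layer in the same way, with $k^{l+h}$ in place of $k^{j+1}$.

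Discarding states preserves the constraints already enforced. We end with an admissible set and a cut whose size and capacity both equal the right side of (3). There are at most $4^n$ nonempty fibres, so the procedure takes polynomial time. ∎

**Remark 1.** The counting behind the capacities extends known arguments. Bi et al. (2023, Remark 6) bound the in-degrees of the quotient digraph. Sun et al. (2024, Propositions 4 and 8) derive necessary conditions for observability from in-degrees and fixed points. The substance of what follows is the converse.

**Example 1.** The $\lambda$ bacteriophage network of Bi et al. (2023) has
$$\begin{aligned}M=\delta_{32}[\,&32\ 24\ 32\ 24\ 32\ 24\ 32\ 24\ 26\ 2\ 26\ 2\ 25\ 9\ 25\ 9\\ &32\ 24\ 32\ 24\ 32\ 24\ 32\ 24\ 28\ 4\ 32\ 8\ 27\ 11\ 31\ 15\,],\end{aligned}$$
where the $i$th entry is the successor of state $i$. Its layers $L_{1,0},\dots,L_{1,7}$ have sizes $2,7,4,3,5,1,9,1$. Formula (3) gives
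$$\kappa_1=2+2+4+3+5+1+2+1=20,\qquad \kappa_2=24,\qquad\kappa_3=31.$$
With one output, the twelve states with $F^2(x)=24$ have at most four output sequences, and the nine in-neighbors of 32 have at most two. Eleven states remain, so $D_1\le17$. The indicator function of $\{3,4,8,11,15,16,28,31\}$ attains 17.

### 3.2 Construction of output functions

Fix an admissible set $A$ with $|A|=\kappa_q$. We shall spread $A$ over many cells. For $S\subseteq\mathcal X$, put
$$\mu_j(S)=\sum_{v\in S}|A\cap\Gamma_j(v)| .$$
Then $\mu_0(S)=|A\cap S|$, $\mu_{j+1}(S)=\mu_j(\operatorname{ch}(S))$ and $\mu_j(\{v\})\le k^j$.

Whether a state is clean depends only on the values of $y$ at depths 0 and 1. If all states are clean, every cell lies in one layer, by Lemma 2. We then write $\pi_d$ for the set of cells of depth $d$. It depends only on the values of $y$ at depths at most $d$.

#### 3.2.1 The states of depth at most one

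**Lemma 4.** *In expected time polynomial in $2^n$, one can define $y$ at depths 0 and 1 so that all states are clean and*
$$Q:=\sum_{B\in\pi_0}\mu_0(B)^2+\sum_{B\in\pi_1}\sum_{j\ge0}\frac{\mu_j(B)^2}{k^j}\le8|A| .$$

*Proof.* Label the cycles independently by uniformly random primitive words. Then give each state $u$ of depth 1 an independent uniform value in $\Sigma\setminus\{y(u^\circ)\}$. All states are clean.

Expand the squares in $Q$ as sums over ordered pairs $(x,x')$ of states of $A$ in a common layer. Fix $x\in A\cap L_{l,h}$, and put $v=F^h(x)$ and $v'=F^h(x')$. A pair contributes only if $\omega(v)=\omega(v')$. This is impossible for distinct states on one cycle. For states on different cycles, it has probability at most $2k^{-l}$.

If $h=0$, the pairs starting with $x$ therefore contribute at most $1+k^l\cdot2k^{-l}=3$ in expectation.

If $h\ge1$, put $u=F^{h-1}(x)$ and $u'=F^{h-1}(x')$. The pair contributes $k^{1-h}$ if $\omega(u)=\omega(u')$, and nothing otherwise. Given $\omega(v)=\omega(v')$, distinct $u,u'$ receive equal values with probability $1/(k-1)\le2/k$.

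By admissibility, there are at most $k^{h-1}$ states $x'$ with $u'=u$, at most $k^h$ with $v'=v$, and at most $k^{l+h}$ in all. The expected contribution is at most
$$k^{1-h}\Big(k^{h-1}+k^h\cdot\frac2k+k^{l+h}\cdot\frac2{k^l}\cdot\frac2k\Big)=7 .$$
Thus $\mathbb EQ\le7|A|$. By Markov's inequality, each trial gives $Q\le8|A|$ with probability at least $1/8$. Primitive words are sampled by rejection, and $Q$ is computable in polynomial time. ∎

#### 3.2.2 The states of larger depth

Two states of depth $d+1$ share a cell iff their out-neighbors share a cell and their outputs agree. For each $B\in\pi_d$, we must therefore divide $\operatorname{ch}(B)$ into $k$ parts. We do this one output bit at a time.

A division affects all later depths at once, and in general it cannot balance them all equally well. We balance only the depths that are close to being crowded, and we give priority to the most distant of these.

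Set $T=8\sqrt\nu$. A *block* $(S,i)$ is a set $S$ of states on which the bits $y_1,\dots,y_i$ are still undefined. Its *loads* are
$$\lambda_j(S,i)=\frac{\mu_j(S)}{2^ik^j},\qquad j\ge0 .$$
An index $j$ is *heavy* for the block if $\lambda_j(S,i)>T/2$.

**Algorithm 1** (construction of $q$ output functions).

1. Compute $A$ by Proposition 1.
2. Define $y$ at depths 0 and 1 by Lemma 4.
3. For $d=1,2,\dots$ and each $B\in\pi_d$, call SPLIT$(\operatorname{ch}(B),q)$.

The procedure SPLIT$(S,i)$ does nothing if $i=0$. Otherwise it performs three steps.

- (a) List the heavy indices of $(S,i)$ as $j_1>j_2>\dots>j_R$.
- (b) Apply Lemma 3 to $a_r(u)=\mu_{j_r}(\{u\})/k^{j_r}$. Let $S^+$ and $S^-$ be the two sign classes.
- (c) Set $y_i=1$ on $S^+$ and $y_i=0$ on $S^-$. Call SPLIT$(S^+,i-1)$ and SPLIT$(S^-,i-1)$.

The nonempty sets that reach $i=0$ in round $d$ are exactly the cells in $\pi_{d+1}$. To analyze the algorithm, define
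$$\psi(\lambda)=\big(\max\{\lambda-T,0\}\big)^2,\qquad \Phi(S,i)=\sum_{j\ge0}2^ik^j\,\psi\big(\lambda_j(S,i)\big).$$

**Lemma 5.** *Every call of SPLIT$(S,i)$ with $i\ge1$ satisfies*
$$\Phi(S^+,i-1)+\Phi(S^-,i-1)-\Phi(S,i)\le\frac{96}{4^i\,T}\sum_{j=0}^{\nu-1}\mu_j(S). \tag{4}$$

*Proof.* Write $\lambda_j=\lambda_j(S,i)$ and
$$e_j=\frac{\mu_j(S^+)-\mu_j(S^-)}{2^ik^j}.$$
Then $\lambda_j(S^\pm,i-1)=\lambda_j\pm e_j$ and $|e_j|\le\lambda_j$. The left side of (4) equals
$$\sum_{j\ge0}2^ik^j\Big[\frac{\psi(\lambda_j+e_j)+\psi(\lambda_j-e_j)}2-\psi(\lambda_j)\Big]. \tag{5}$$
If $j$ is not heavy, all three arguments are at most $T$, and the bracket vanishes. We may thus assume $R\ge1$.

Every bracket is at most $e_j^2$, because $\lambda^2-\psi(\lambda)$ is convex. Lemma 3 gives $|e_{j_r}|\le2r\cdot2^{-i}$. Since $k^{j_r}\le2^{1-r}k^{j_1}$, the sum (5) is at most
$$4\cdot2^{-i}k^{j_1}\sum_{r\ge1}r^22^{1-r}=48\cdot2^{-i}k^{j_1}.$$
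As $j_1$ is heavy,
$$k^{j_1}<\frac{2\mu_{j_1}(S)}{2^iT}\le2^n .$$
Hence $j_1\le\nu-1$, and (5) is at most $96\mu_{j_1}(S)/(4^iT)$. ∎

**Theorem 1.** *For every BN (1) and every $1\le q\le n$,*
$$\frac{\kappa_q}{48\sqrt{\lceil n/q\rceil}}\le D_q\le\kappa_q .$$
*Algorithm 1 finds an output meeting the lower bound in expected time polynomial in $2^n$.*

*Proof.* The upper bound is in Proposition 1.

For fixed $i$, the sets $S$ occurring in calls SPLIT$(S,i)$ are pairwise disjoint over the whole run. For fixed $j$, the fibres $\Gamma_j(v)$ are pairwise disjoint. Hence $\sum_S\mu_j(S)\le|A|$ for each $i$ and $j$. The sum of (4) over all calls is therefore at most
$$\frac{96\,\nu|A|}{T}\sum_{i\ge1}4^{-i}=\frac{32\,\nu|A|}T=4\sqrt\nu\,|A|. \tag{6}$$

For every cell $B$, the identity $\mu_{j+1}(B)=\mu_j(\operatorname{ch}(B))$ gives
$$\Phi(B,0)=\psi(|A\cap B|)+\Phi(\operatorname{ch}(B),q).$$
Put $\Phi_d=\sum_{B\in\pi_d}\Phi(B,0)$, and let $I_d$ be the sum of the left sides of (4) in round $d$. Then
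$$\sum_{B\in\pi_d}\psi(|A\cap B|)=\Phi_d-\Phi_{d+1}+I_d,\qquad d\ge1 .$$
Sum over $d$, noting that $\Phi_d=0$ for large $d$, and add the cells of depth 0. Since $\psi(\lambda)\le\lambda^2$, Lemma 4 and (6) yield
$$\sum_{B}\psi(|A\cap B|)\le Q+4\sqrt\nu\,|A|\le12\sqrt\nu\,|A|,$$
where $B$ runs over all $D(y)$ cells.

The tangent to the convex function $\psi$ at $2T$ gives $\psi(\lambda)\ge2T\lambda-3T^2$. Consequently
$$16\sqrt\nu\,|A|-192\,\nu\,D(y)\le12\sqrt\nu\,|A|,$$
that is, $D(y)\ge|A|/(48\sqrt\nu)$. There are at most $2k\cdot2^n\le2\cdot4^n$ calls of SPLIT, and each takes polynomial time. ∎

### 3.3 Sharpness of the square root

We now build a tree that grows at the rate $k$, but whose branching numbers contain factors 3 that binary outputs cannot divide evenly. Put $\theta_0=1$ and
$$b_t=\begin{cases}3,&\theta_t<2,\\1,&\theta_t\ge2,\end{cases}\qquad \theta_{t+1}=\frac{b_t}2\,\theta_t .$$
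Then $1\le\theta_t<3$ for all $t$. Let $\mathcal T_h$ be the tree of height $h$ in which each vertex of depth $t<h$ has $b_tk/2$ children. Direct its edges toward the root, and give the root a loop. It has $\theta_tk^t$ vertices of depth $t$.

Define a time-dependent Markov chain on the nonnegative integers, starting from $m_0=1$:

- if $m_t$ is even, then $m_{t+1}=b_tm_t/2$;
- if $m_t$ is odd, then $m_{t+1}=(b_tm_t\pm1)/2$, each sign having probability $1/2$.

Then $\mathbb Em_t=\theta_t$, and 0 is absorbing. The survival probabilities $\sigma_t=\Pr(m_t>0)$ are positive and nonincreasing.

**Lemma 6.** *For every $\Sigma$-valued output, the vertices of depth $t$ in $\mathcal T_h$ have at most $k^t\sigma_t$ distinct output sequences.*

*Proof.* For $w\in\Sigma^s$, let $c(w)$ count the vertices of depth $s$ whose first $s$ outputs form $w$. The rest of each such sequence is the constant output of the root. The empty word has count 1, and for $s<h$,
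$$\sum_{a\in\Sigma}c(aw)=\frac{kb_s}2\,c(w).$$

For $s\le t$, let $\varphi_s(m)$ be the probability that the chain, started from $m$ at time $s$, is positive at time $t$. Extend $\varphi_s$ to $[0,\infty)$ by linear interpolation. Then $\varphi_t(m)=\min\{m,1\}$, and $\varphi_s(m)=\varphi_{s+1}(b_sm/2)$ for $s<t$ and integers $m$. By backward induction, every $\varphi_s$ is concave.

Jensen's inequality now gives
$$\sum_{a\in\Sigma}\varphi_{s+1}(c(aw))\le k\,\varphi_{s+1}\big(b_sc(w)/2\big)=k\,\varphi_s(c(w)).$$
Iterating, $\sum_{w\in\Sigma^t}\min\{c(w),1\}\le k^t\varphi_0(1)=k^t\sigma_t$. ∎

If $m_t$ were always odd, the martingale $m_t/\theta_t$ would behave like a simple random walk, and $\sigma_t$ would have order $t^{-1/2}$. The difficulty is that at a multiple of $2^i$ the martingale stands still for $i$ steps. We control these pauses by counting the meetings of two independent copies, in the manner of Tanaka's formula for local time.

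**Lemma 7.** *For all $t\ge0$, $\sigma_t\le150/\sqrt{t+1}$.*

*Proof.* Write $p_t(m)=\Pr(m_t=m)$, and fix $s\ge1$.

(1) *Odd values.* Let $(m'_t)$ be an independent copy of the chain, and put $W_t=\min\{m_t,m'_t\}/\theta_t$. By concavity of the minimum, the conditional expectation of $\min\{m_{t+1},m'_{t+1}\}$ is at most $\frac{b_t}2\min\{m_t,m'_t\}$. If $m_t=m'_t$ is odd, it is smaller by exactly $1/4$, since the minimum is rounded down with probability $3/4$. As $\theta_{t+1}<3$,
$$\mathbb EW_{t+1}\le\mathbb EW_t-\frac1{12}\sum_{m\text{ odd}}p_t(m)^2 .$$
Also $\mathbb EW_s\le\mathbb E[m_s/\theta_s]\Pr(m'_s>0)=\sigma_s$. Therefore
$$\sum_{t\ge s}\ \sum_{m\text{ odd}}p_t(m)^2\le12\sigma_s. \tag{7}$$

(2) *All positive values.* Let $V_i$ be the set of positive odd multiples of $2^i$. From $m_t=m\in V_i$, the chain moves deterministically in $i$ steps to the odd integer $m\theta_{t+i}/\theta_t$. Thus $p_t(m)\le p_{t+i}(m\theta_{t+i}/\theta_t)$. For fixed $i$, the map $(t,m)\mapsto(t+i,m\theta_{t+i}/\theta_t)$ is injective. So (7) gives
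$$\sum_{t\ge s}\sum_{m\in V_i}p_t(m)^2\le12\sigma_s\qquad\text{for every }i\ge0 .$$
For $U>0$, at most $U2^{-i}$ elements of $V_i$ lie in $[1,U]$. Apply the Cauchy–Schwarz inequality for each $i$, and use $\sum_{i\ge0}2^{-i/2}<\sqrt{12}$. This gives
$$\sum_{t=s}^{2s-1}\Pr(1\le m_t\le U)\le\sum_{i\ge0}\sqrt{12\sigma_s\,sU2^{-i}}\le12\sqrt{\sigma_s\,sU}. \tag{8}$$

(3) *A recursion.* Take $U=6/\sigma_{2s}$. Markov's inequality gives $\Pr(m_t>U)\le3/U=\sigma_{2s}/2$. Each term on the left of (8) is therefore at least $\sigma_{2s}/2$. Squaring (8), we obtain
$$\sigma_{2s}^3\le3456\,\sigma_s/s .$$
With $g_s=\sigma_s\sqrt s$, this implies $g_{2s}^3\le3456\cdot2^{3/2}g_s\le10^4g_s$. Since $g_1\le1$, induction gives $g_s\le100$ whenever $s$ is a power of 2.

For $t\ge1$, let $s$ be the largest power of 2 not exceeding $t$. Then $2s\ge t+1$, so $\sigma_t\le\sigma_s\le100\sqrt2/\sqrt{t+1}$. The case $t=0$ is trivial. ∎

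**Theorem 2.** *For all $1\le q\le n$, there is an $n$-node BN whose only attractor is a fixed point and for which*
$$D_q\le\frac{900\,\kappa_q}{\sqrt{\lceil n/q\rceil}} .$$
*Consequently, the maximum of $\kappa_q/D_q$ over all $n$-node BNs is $\Theta(\sqrt{n/q})$, with absolute constants.*

*Proof.* If $n-3<q$, then $\nu\le4$ and a constant map $F$ suffices. Otherwise put $h=\lfloor(n-3)/q\rfloor\ge1$, so that $\nu\le h+3\le2(h+1)$.

The tree $\mathcal T_h$ has fewer than $6k^h<2^n$ vertices. Attach new leaves to its root until there are $2^n$ vertices. Any identification of the vertices with $\{0,1\}^n$ makes this digraph the STG of a BN.

Consider the $\theta_hk^h$ vertices of depth $h$ in $\mathcal T_h$. A fibre meeting them has the form $\Gamma_{h-t}(v)$ with $d(v)=t$, and it contains $\theta_hk^{h-t}/\theta_t$ of them. This is at most $\theta_h$ times its capacity. The layer $L_{1,h}$ also contains at most $\theta_h$ times its capacity of these vertices. Every cut covers them, so $\kappa_q\ge k^h$.

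The added leaves have at most $k$ output sequences. Put $i=h-t$ and use $h+1\le(t+1)(i+1)$. Lemmas 6 and 7 give
$$D_q\le k+\sum_{t=0}^h\frac{150\,k^t}{\sqrt{t+1}}\le\frac{k^h}{\sqrt{h+1}}\Big(2+150\sum_{i\ge0}(i+1)2^{-i}\Big)=\frac{602\,k^h}{\sqrt{h+1}} .$$
Since $602\sqrt2<900$, the first claim follows. Together with Theorem 1, it gives the second. ∎

## 4 Random and optimal outputs for a given BN

Cut bounds of this kind appear in several other fields. Riis and Gadouleau (2019) choose coding functions to maximize the number of values taken by a set of terms. They show that a minimum cut gives the exponent as the alphabet grows. In our problem the alphabet may stay binary while the graph grows.

In geometric measure theory, Proposition 1 corresponds to Frostman's lemma, and outputs correspond to Lipschitz maps between ultrametric spaces. Balka and Keleti (2023) show that a compact ultrametric space has a Lipschitz map onto every compact metric space whose upper box dimension is below its Hausdorff dimension. They also show that such a map can fail to exist between self-similar sets of equal dimension. These are qualitative counterparts of Theorem 3(iii) below and of Theorem 2, respectively.

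The standard way to turn a flow on a tree into a lower bound is the second moment method, as in Lyons (1990). We first determine what random outputs achieve by this method, and then turn to exact optimization.

### 4.1 Random output functions

**Theorem 3.** *Let $1\le q\le n$.*

1. *(i) For every BN, a uniformly random $y:\mathcal X\to\{0,1\}^q$ satisfies $\mathbb ED(y)\ge\kappa_q/(16(\nu+3))$.*
2. *(ii) If $q$ divides $n$, there is a BN with $D_q=\kappa_q=2^n$ for which such a $y$ satisfies $\mathbb ED(y)\le16\cdot2^n/\nu$.*
3. *(iii) For every BN, a uniformly random $y:\mathcal X\to\{0,1\}^{q+1}$ satisfies $\mathbb ED(y)\ge\kappa_q/40$.*

*Proof.* For (i) and (iii), let $K\in\{k,2k\}$ be the number of output values, and let $A$ be admissible with $|A|=\kappa_q$. Let $G$ be the set of clean states in $A$. Each state is clean with probability at least $1/4$, so $\mathbb E|G|\ge|A|/4$.

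Let $Y$ count the ordered pairs $(x,x')\in G^2$ with $\omega(x)=\omega(x')$. The Cauchy–Schwarz inequality gives first $|G|^2\le D(y)Y$, and then
$$\mathbb ED(y)\ge\frac{(\mathbb E|G|)^2}{\mathbb EY}\ge\frac{|A|^2}{16\,\mathbb EY}. \tag{9}$$

Fix $x\in A\cap L_{l,h}$. By Lemma 2, only two kinds of $x'\in A\cap L_{l,h}$ can be paired with it.

- The trajectories of $x$ and $x'$ first coincide at a time $j\le h$. There are at most $\min\{k^j,2^n\}$ such $x'$, since they lie in $\Gamma_j(F^j(x))$. Each has $\omega(x')=\omega(x)$ with probability $K^{-j}$.
- The trajectories reach different cycles. There are at most $k^{l+h}$ such $x'$. Each has $\omega(x')=\omega(x)$ with probability $K^{-l-h}$.

Hence
$$\mathbb EY\le|A|\Big(\sum_{j\ge0}\frac{\min\{k^j,2^n\}}{K^j}+\frac kK\Big).$$
The bracket is at most $\nu+3$ for $K=k$, and at most $5/2$ for $K=2k$. Now (9) gives (i) and (iii).

For (ii), identify $\mathcal X$ with $\Sigma^\nu$ and take the shift register
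$$F(a_1,\dots,a_\nu)=(a_2,\dots,a_\nu,0).$$
The output $a_1$ makes it observable, so $D_q=\kappa_q=2^n$. Its STG is a tree of height $\nu$ with a loop at the root, and every state has at most $k$ children.

Fix $w\in\Sigma^t$. By independence of the subtrees, the probability that some state of depth $t$ has $w$ as its first $t$ outputs is at most $\gamma_t$, where
$$\gamma_0=1,\qquad\gamma_{t+1}=1-(1-\gamma_t/k)^k\le\gamma_t-\gamma_t^2/4 .$$
This is the usual recursion for a critical branching process. It gives $1/\gamma_{t+1}\ge1/\gamma_t+1/4$, so $\gamma_t\le4/(t+4)$. Therefore
$$\mathbb ED(y)\le\sum_{t=0}^{\nu}\frac{4k^t}{t+4}\le\frac{4k^\nu}{\nu}\sum_{i\ge0}(i+1)2^{-i}=\frac{16\cdot2^n}\nu .\qquad∎$$

**Remark 2.** Part (ii) shows that no analysis of uniformly random outputs can yield Theorem 1. Part (iii) shows that the loss in Theorem 2 drops to a constant once one more output is allowed.

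### 4.2 Optimal output functions

We use the strong NP-completeness of 3-PARTITION (Garey & Johnson, 1979) in the following form. Given positive integers in unary with sum $g\beta$, it is NP-complete to decide whether they can be divided into $g$ groups of sum $\beta$.

**Theorem 4.** *Given the STG of a BN as an explicit list of edges, and an integer $J$, it is NP-complete to decide whether $D_1\ge J$. This holds even if the only attractor is a fixed point.*

*Proof.* For a given $y$, partition refinement computes $D(y)$ in polynomial time. So the problem is in NP.

(1) *Passing to powers of two.* Take an instance of the partition problem. Let $r,j\ge0$ be least with $2^r\ge g$ and $2^j>2\beta$. Add $g$ items of size $2^j-\beta$ and $2^r-g$ items of size $2^j$. The resulting sizes $s_1,\dots,s_p$ sum to $2^{r+j}$.

Each of the $2^r$ added items exceeds $2^{j-1}$. A division into $2^r$ groups of sum $2^j$ must therefore put exactly one added item in each group. Such a division exists iff the original instance is solvable.

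(2) *The network.* Start with a fixed point $o$. For each item $i$, attach to $o$ a directed path of $r+1$ new states, and call its deepest state $v_i$. To $v_i$, attach $s_i$ disjoint directed paths of $j$ new states each. Add leaves at $o$ until the number of states is the next power of 2.

This STG has polynomial size and height $h=r+j+1$, and exactly $2^{h-1}$ states have depth $h$. Put $J=2^h$. By complementing $y$, we may assume $y(o)=0$. Every output sequence then has the form $w0^\infty$ with $w\in\{0,1\}^h$.

(3) *From an output to a division.* Suppose that all $2^h$ words $w$ occur. Those ending in 1 can come only from states of depth $h$, so they are in bijection with these states. Hence each $v_i$ has an output sequence $c10^\infty$ with $c\in\{0,1\}^r$. For each $c$, exactly $2^j$ words end in $c1$, so the items with this $c$ have total size $2^j$.

(4) *From a division to an output.* Index the groups by $c\in\{0,1\}^r$. Give each $v_i$ in group $c$ the output sequence $c10^\infty$. Label the $2^j$ paths attached to this group by the $2^j$ words of length $j$. Then all words $w$ ending in 1 occur. The set of output sequences is closed under the shift, so all $2^h$ words occur. ∎

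## 5 Conclusions

We studied the largest $M$-invariant dual subspace that $q$ arbitrary Boolean functions can generate in a given BN. Its number of cells equals an explicit minimum cut of the STG up to a factor $O(\sqrt{n/q})$, and some BNs attain a gap of this order. A balancing algorithm achieves the bound, whereas uniformly random outputs can lose a factor of order $n/q$. The exact maximum is NP-hard to compute from the STG.

The numerical constants have not been optimized. Theorem 2 concerns the gap to $\kappa_q$, and it leaves open whether an efficient algorithm based on another bound approximates $D_q$ within a constant factor.

## References

Balka, R., & Keleti, T. (2023). Lipschitz images and dimensions. arXiv:2308.02639.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1–8.

Beck, J., & Spencer, J. (1983). Balancing matrices with line shifts. *Combinatorica*, 3, 299–304.

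Bi, D., Zhang, L., Zhang, K., & Zhang, S. (2023). Structures of *M*-invariant dual subspaces with respect to a Boolean network. arXiv:2301.10961.

Cheng, D., Qi, H., & Li, Z. (2011). *Analysis and Control of Boolean Networks: A Semi-tensor Product Approach*. Springer.

Cheng, D., Zhang, L., & Bi, D. (2023). Invariant subspace approach to Boolean (control) networks. *IEEE Transactions on Automatic Control*, 68.

Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Kauffman, S. A. (1969). Metabolic stability and epigenesis in randomly constructed genetic nets. *Journal of Theoretical Biology*, 22, 437–467.

Liu, Y., Zhong, J., Ho, D. W. C., & Gui, W. (2022). Minimal observability of Boolean networks. *Science China Information Sciences*, 65.

Lyons, R. (1990). Random walks and percolation on trees. *Annals of Probability*, 18, 931–958.

Moore, E. F. (1956). Gedanken-experiments on sequential machines. In *Automata Studies* (pp. 129–153). Princeton University Press.

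Riis, S., & Gadouleau, M. (2019). Max-flow min-cut theorems on dispersion and entropy measures for communication networks. *Information and Computation*, 267.

Sun, L., Ching, W.-K., & Akutsu, T. (2024). On the number of observation nodes in Boolean networks. arXiv:2407.18560.

Weiss, E., & Margaliot, M. (2019). A polynomial-time algorithm for solving the minimal observability problem in conjunctive Boolean networks. *IEEE Transactions on Automatic Control*, 64. arXiv:1706.04072.
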